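# On integer decomposition in the star forest polytope: cactus graphs and treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a graph and $x\in\mathbb Z_+^E$. We study the least number $st(G,x)$ of star forests that cover each edge $e$ exactly $x(e)$ times, that is, the star arboricity of a multigraph. The star forest polytope $SFP(G)$ gives a lower bound, namely the least integer $k$ with $x\in k\cdot SFP(G)$. We ask how large $st(G,x)-k$ can be.

We prove that this difference is zero on forests and at most one on cactus graphs, and that a 4-cactus with ten nodes attains one. We then show that, on a class of graphs closed under topological minors, the difference is bounded if and only if the treewidth is bounded. Its largest value on graphs of treewidth at most $t$ is $2^{\Theta(t)}$. On planar graphs it is $O(k/\log k)$, and for infinitely many $k$ it can be $\Omega(\sqrt k/\log^3k)$, even with maximum degree three.

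**Keywords:** Star forest polytope · Star arboricity · Integer decomposition · Cactus graph · Treewidth

## 1 Introduction

A *star forest* of a simple graph $G=(V,E)$ is an edge set whose components are stars. The *star forest polytope* $SFP(G)$ is the convex hull of the incidence vectors $\chi^F$ of the star forests $F$. For $x\in\mathbb Z_+^E$, let $st(G,x)$ be the least number of star forests, with repetition allowed, whose incidence vectors sum to $x$. This is the star arboricity of the multigraph with $x(e)$ copies of each edge $e$. Its linear relaxation, and the worst error of that relaxation, are

$$st^*(G,x)=\min\{\lambda\ge 0: x\in\lambda\cdot SFP(G)\},\qquad \operatorname{gap}(G)=\sup_{x\in\mathbb Z_+^E}\big(st(G,x)-\lceil st^*(G,x)\rceil\big).$$

Thus $\operatorname{gap}(G)=0$ exactly when $SFP(G)$ has the integer decomposition property of Baum and Trotter [6].

Two lines of earlier work meet here. The first concerns the inequalities of $SFP(G)$. Aider et al. [1] described this polytope for trees and cycles. Nguyen, Nguyen, Nguyen and Vu [14] studied it for 4-cactus graphs and introduced the $M$-cactus inequalities. The second concerns the star arboricity of simple graphs. Algor and Alon [2] and Alon, McDiarmid and Reed [3] compared it with the arboricity, and Hakimi, Mitchem and Schmeichel [10] proved that it is at most five for planar graphs.

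We know of no work asking how closely the polytope determines the star arboricity of a multigraph. Yet star forests lie between matchings and forests, and for both of these the answer is known. For forests the gap is zero, by Nash-Williams' theorem [13]. For matchings it is at most one, by the Goldberg–Seymour conjecture, proved by Chen, Jing and Zang [7]. The results closest to ours in method are the integer decomposition theorems for circular structures of Niessen and Kind [15], Gijswijt [9], and Eisenbrand and Niemeier [8]. Their approach handles a single cycle, but we shall see that integer decomposition fails once cycles are joined into a cactus. We prove that the Goldberg–Seymour bound of one still holds on every cactus. In contrast with matchings and forests, no constant bound holds on all graphs. Among classes closed under topological minors, a constant bound holds precisely when the treewidth is bounded.

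Section 2 treats forests and cactus graphs. It also exhibits a facet missing from the description stated in [14], on which we do not rely. Section 3 bounds the gap in terms of treewidth. Section 4 gives the lower bound and the characterization, and Section 5 lists some open questions.

We close this section with notation. A *cactus* is a graph in which no edge lies on two cycles, so its *blocks* are bridges and cycles. A *4-cactus* is a cactus with no cycle longer than four. We write $\delta(v)$ for the set of edges at $v$, and $x(F)=\sum_{e\in F}x(e)$. Subsets of star forests are star forests, so $st$ and $st^*$ are monotone in $x$. Both are also subadditive. Every forest is a union of two star forests, obtained by splitting the edges according to the parity of their depth. Components can be treated separately, so we assume that $G$ is connected when proving upper bounds.

## 2 Integer decomposition of $SFP(G)$ in cactus graphs

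An *oriented star forest* is a set of arcs, each an orientation of an edge of $G$, such that the tail of each arc lies on no other arc. Ignoring directions gives a star forest. Conversely, every star forest can be oriented from its leaves to its centers.

**Definition 1.** ($k$-decomposition) Let $k$ be a positive integer. A *$k$-decomposition* of $x$ is a family of oriented star forests with non-negative weights of total $k$, in which the forests using an edge $e$ have total weight $x(e)$. It is *integral* if it is a list of $k$ forests of weight one. For a block $B$ and a node $v$ of $B$, we define:

- $s_B(v)$, the weight of the forests in which $v$ lies on an arc of $B$;
- $\ell_B(v)$, the weight of the forests in which $v$ is the tail of an arc of $B$.

A $k$-decomposition exists if and only if $st^*(G,x)\le k$. Since a tail lies on only one arc, every $k$-decomposition satisfies

$$s_B(v)+\sum_{B'\ni v,\ B'\ne B}\ell_{B'}(v)\le k\qquad\text{for all blocks } B \text{ and nodes } v\in B.\tag{1}$$

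Fix a root node of $G$, and call the node of a block nearest to it the *root* of that block. Each node is a non-root node of at most one block. We first show that (1) is the only condition needed to join the blocks.

**Lemma 1.** *Suppose that the restriction of $x$ to each block has an integral $k$-decomposition, and that these decompositions satisfy (1). Then $st(G,x)\le k$.*

*Proof.* We reorder the lists of the blocks, moving away from the root. Consider a node $v$. Let $B_1,\dots,B_m$ be the blocks with root $v$. Let $B_0$ be the remaining block at $v$, if there is one; its order is already fixed.

Put $\ell=\sum_i\ell_{B_i}(v)$. By (1), the node $v$ is a head in at most $k-\ell$ forests of each list. We can therefore partition $\{1,\dots,k\}$ into sets $\Lambda_i$ of size $\ell_{B_i}(v)$ and a set $Y$ of size $k-\ell$, so that in $B_0$ the node $v$ is a tail exactly at the positions in $\Lambda_0$, and a head only at positions in $Y$. Reorder the list of each $B_i$, $i\ge1$, so that the same holds with $\Lambda_i$ and $Y$.

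Now take the union over all blocks of the forests in position $j$. In this union, a node that is the tail of an arc lies on no other arc. Hence each of the $k$ unions is an oriented star forest. ∎

Arbitrarily many blocks can share a root, so rounding a block must not increase either parameter there. The next lemma achieves this with one additional forest. We omit the subscript $B$.

**Lemma 2.** *Let $C$ be a cycle with root $r$, let $x$ be an integer vector on its edges, and consider a $k$-decomposition of $x$ with parameters $s,\ell$. Then $x$ has an integral $(k+1)$-decomposition whose parameters $s',\ell'$ satisfy*

$$s'(r)\le s(r),\qquad \ell'(r)\le\ell(r),$$

*and, for every node $v$,*

$$s'(v)<s(v)+2,\qquad \ell'(v)<\ell(v)+2 .$$

*Proof.* Let $v_1,\dots,v_n$ be the nodes in cyclic order, with indices modulo $n$. Put $a_i=(v_i,v_{i+1})$ and $b_i=(v_{i+1},v_i)$, and introduce a *token* $o_i$ for each node. Arrange these $3n$ *items* in the cyclic order

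$$o_1,a_1,b_1,o_2,a_2,b_2,\dots,o_n,a_n,b_n .$$

The *windows* are the intervals $\{a_{i-1},b_{i-1},o_i,a_i\}$ and $\{b_{i-1},o_i,a_i,b_i\}$. Two items *conflict* if they share a window, and a set without conflicts is *admissible*. The two windows containing $o_i$ forbid every pair of their five items except $\{a_{i-1},b_i\}$, the two arcs entering $v_i$. So an admissible set is exactly an oriented star forest together with tokens at some nodes that it avoids.

Add the token $o_i$ to forests avoiding $v_i$ of total weight $k-\lceil s(v_i)\rceil$, splitting weights where necessary. Let $\mu$ give the resulting total weight of each item. All the numbers $\mu(o_i)$ and $\mu(a_i)+\mu(b_i)$ are integers.

We proceed in three steps. The first two adapt the method of [9,15], which reduces to sets of two consecutive sizes and then colors around the circle.

*Step 1. Reduction to two sizes.* Among all weightings $\lambda$ of admissible sets with total weight $k$ and item weights $\mu$, choose one minimizing $\sum_S\lambda_S|S|^2$. Suppose that $S$ and $T$ have positive weight and $|S|\ge|T|+2$.

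The items conflicting with a given item are covered by two windows. Hence the bipartite conflict graph between $S\setminus T$ and $T\setminus S$ has maximum degree at most two. One of its components is a path $P$ with one more item in $S$ than in $T$. The sets $S\triangle P$ and $T\triangle P$ are admissible and have sizes $|S|-1$ and $|T|+1$. Moving a little weight from $S,T$ to these sets contradicts minimality.

Thus only two sizes $q$ and $q+1$ occur. Let $k_1,k_2$ be their total weights, and $\mu=\mu_1+\mu_2$ the corresponding item weights. The entries of $\mu$ sum to the integer $qk+k_2$, so $k_1$ and $k_2$ are integers. For $h=1,2$, every window has $\mu_h$-weight at most $k_h$, and the entries of $\mu_h$ sum to an integer multiple of $k_h$.

*Step 2. Rounding.* Number the items $1,2,\dots$ periodically, starting at $o_1$. Let $\pi_h(j)$ be the $\mu_h$-weight of the first $j$ items, and let $\pi=\pi_1+\pi_2$. For $\theta\in[0,1)$, put

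$$\rho_1(j)=\lfloor\pi_1(j)+\theta\rfloor,\qquad \rho_2(j)=\lceil\pi_2(j)-\theta\rceil .$$

If $k_h>0$, give item $j$ the residues modulo $k_h$ of the integers in $(\rho_h(j-1),\rho_h(j)]$. This is well defined, because $\rho_h$ increases by a multiple of $k_h$ over a period. Across a window $\rho_h$ increases by at most $k_h$, so no residue is repeated there. Each residue therefore defines an admissible set.

Together, $h=1$ and $h=2$ give $k$ admissible sets. Item $j$ lies in $\rho(j)-\rho(j-1)$ of them, where

$$\rho(j)=\rho_1(j)+\rho_2(j)=\big\lceil \pi(j)-\operatorname{frac}(\pi_1(j)+\theta)\big\rceil .$$

Hence $\rho(j)$ is the floor or the ceiling of $\pi(j)$, and its mean over a uniform $\theta$ is $\pi(j)$. Moreover, $\pi(j)$ is an integer unless item $j$ is some $a_i$. It follows that each token $o_i$ is used exactly $\mu(o_i)$ times, each edge $e$ is used exactly $x(e)$ times, and

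$$\text{each arc }\alpha\text{ is used }\lfloor\mu(\alpha)\rfloor\text{ or }\lceil\mu(\alpha)\rceil\text{ times,}\tag{2}$$

with mean $\mu(\alpha)$.

Deleting the tokens gives an integral $k$-decomposition, with parameters $\bar s,\bar\ell$. The tokens ensure that $\bar s(v)\le\lceil s(v)\rceil$ for all $v$. Since $\bar\ell(r)$ has mean $\ell(r)$, we can fix $\theta$ so that $\bar\ell(r)\le\ell(r)$.

*Step 3. Correction at the root.* We distinguish two cases.

- *Case 1.* $\bar s(r)\le s(r)$. We add an empty forest.

- *Case 2.* $s(r)<\bar s(r)=\lceil s(r)\rceil$. Let $e,f$ be the edges at $r$. The forests using both have weight $p=x(e)+x(f)-s(r)$ in the original decomposition. In the rounded one their number is $\bar p=x(e)+x(f)-\bar s(r)<p$. In all these forests, both edges enter $r$.

  Let $g\in\{e,f\}$, and let $\alpha_g$ be its orientation toward $r$. Since $x(g)\ge\mu(\alpha_g)\ge p>\bar p$, some forest of the list has $g$ as its only edge at $r$. Choose one, containing $\alpha_g$ if possible, and delete $g$ from it. After doing this for both edges, add the new forest $\{\alpha_e,\alpha_f\}$.

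  This lowers $\bar s(r)$ by one and does not increase $\bar\ell(r)$. It raises every other $\bar s(v)$ by at most one. It also preserves (2). Indeed, the counts on $g$ change only if the chosen forest does not contain $\alpha_g$. Then $\alpha_g$ was used only $\bar p<\mu(\alpha_g)$ times, so its count moves from floor to ceiling, and that of the opposite arc moves from ceiling to floor.

In both cases the conditions at $r$ hold, and $s'(v)\le\lceil s(v)\rceil+1<s(v)+2$. Finally, $\ell'(v)$ is the sum of two arc counts, so (2) gives $\ell'(v)<\ell(v)+2$. ∎

**Theorem 1.** *If $G$ is a forest, then $\operatorname{gap}(G)=0$. If $G$ is a cactus, then $\operatorname{gap}(G)\le1$.*

*Proof.* Let $x\neq0$, put $k=\lceil st^*(G,x)\rceil$, and take a $k$-decomposition of $x$. Apply Lemma 2 to its restriction to each cycle. For a bridge $B=\{e\}$ with root $r$, place the $x(e)\le k$ copies of $e$ in distinct forests, and direct exactly $\lfloor\ell_B(r)\rfloor$ of them away from $r$. This leaves $s_B$ unchanged, does not increase $\ell_B(r)$, and increases $\ell_B$ at the other end by less than one.

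The left side of (1) has one term for each block at $v$, and only a block whose root is not $v$ can increase its term. There is at most one such block. So the left side increases by less than two, and by less than one if $G$ is a forest. It is now an integer, and hence at most $k+1$, or at most $k$ for a forest. Pad the lists with empty forests and apply Lemma 1. ∎

For a tree $G$, Aider et al. [1] showed that $SFP(G)$ is defined by $x\ge0$ and the inequalities $x(\tau)\le|V(\tau)|/2$. Here $\tau$ ranges over the *$M$-trees* of $G$: the subtrees with at least one edge in which each non-pendant node has exactly one pendant neighbor. Theorem 1 therefore gives, for trees, the Nash-Williams type formula

$$st(G,x)=\max_\tau\left\lceil \frac{2x(\tau)}{|V(\tau)|}\right\rceil .$$

We next show that the additional forest is needed already for 4-cactus graphs.

**Theorem 2.** *There is a 4-cactus $G$ with ten nodes such that $\lceil st^*(G,\mathbf 1)\rceil=2$ and $st(G,\mathbf 1)=3$.*

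*Proof.* A *bull* consists of a triangle $uvw$ and two pendant edges $uu'$, $vv'$. Take two bulls, marking the second with bars, and join them by the edge $w\bar w$. The star forests

$$F_1=\{wu,wv\},\quad F_2=\{uu',vv'\},\quad F_3=\{uu',uv,uw\},\quad F_4=\{vv',vu,vw\}$$

cover each edge of a bull twice. Hence the four star forests

$$F_1\cup\bar F_2\cup\{w\bar w\},\quad F_2\cup\bar F_1\cup\{w\bar w\},\quad F_3\cup\bar F_3,\quad F_4\cup\bar F_4$$

cover each edge of $G$ twice, and $st^*(G,\mathbf 1)\le2$.

Suppose that $E$ is partitioned into two star forests. If one contains both $wu$ and $wv$, then the other contains the three-edge path $u'uvv'$, which is impossible. So each forest has a bull edge at $w$, and likewise at $\bar w$. The forest containing $w\bar w$ then contains a three-edge path, a contradiction. Thus $st(G,\mathbf 1)\ge3$, and Theorem 1 gives both equalities. ∎

**Remark 1.** The bull also yields a facet that is not a $0/1$ inequality. Attach a path $ww'w''$ to one bull, and consider

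$$2x(wu)+2x(wv)+2x(ww')+2x(w'w'')+x(uv)+x(uu')+x(vv')\le6.\tag{3}$$

The bull edges of a star forest contribute at most 4, and at most 2 if they avoid $w$. If they meet $w$, at most one of $ww'$, $w'w''$ is present. So (3) is valid. It is tight for the following seven star forests:

- $\{ww',w'w''\}$ together with any two of $uv,uu',vv'$;
- $F_1\cup\{ww'\}$ and $F_1\cup\{w'w''\}$;
- $F_3\cup\{w'w''\}$ and $F_4\cup\{w'w''\}$.

An equation satisfied by all seven has a common coefficient $\alpha$ on $uv,uu',vv'$ and a common coefficient $\beta$ on the other edges, with $2\alpha+2\beta=3\beta$. Hence (3) defines a facet of the full-dimensional star forest polytope of this 4-cactus. The $M$-cactus inequalities have $0/1$ coefficients, so the description in [14, Theorem 3] is incomplete as stated.

## 3 An upper bound for graphs of bounded treewidth

In this section we round a fractional decomposition along a tree decomposition. The difficulty is that a node can lie in arbitrarily many bags, and the rounding errors from these bags must not accumulate on one edge. We use an encoding of star forests in which any change at a single node is allowed.

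**Definition 2.** (Labeling) A *labeling* $\varphi$ assigns to each node $v$ either the symbol $*$ or an edge of $\delta(v)$. We put

$$F(\varphi)=\{uv\in E:\ \varphi(u)=uv,\ \varphi(v)=*\}.$$

Every $F(\varphi)$ is a star forest. Conversely, every star forest arises in this way: label its centers and the nodes it avoids with $*$, and each leaf with its edge.

**Theorem 3.** *If $G$ has treewidth at most $t$, where $t\ge1$, then $\operatorname{gap}(G)\le12\,t\,4^t$.*

*Proof.* Put $k=\lceil st^*(G,x)\rceil$ and $c=4^t$. Take a finite weighted family of labelings, of total weight $k$, in which the members with $e\in F(\varphi)$ have weight $x(e)$. We may always split a member into two copies sharing its weight.

Take a rooted tree decomposition with bags $B_i$ of size at most $t+1$. By duplicating bags, we may assume that each inner bag has exactly two children, and that each edge is assigned to its own leaf bag, which contains both its ends. Let $E_i$ be the set of edges assigned to the subtree at $i$.

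The *coarse type* of $v\in B_i$ at $i$ is $*$, *in* or *out*, according to whether $\varphi(v)$ is $*$, an edge of $E_i$, or another edge. Its *type* is the same, except that at an inner bag *in* is replaced by *left* or *right*, indicating the child whose subtree contains $\varphi(v)$. The *profile* of $\varphi$ at $i$ is the vector of the types of the nodes of $B_i$. If $p$ is the parent of $i$, the profile at $p$ determines the coarse types at $i$ of the nodes of $B_i\cap B_p$.

*Step 1. Giving every profile an integer weight.* We process the bags one at a time, parents before children. At bag $i$, first divide the family into classes according to the coarse types at $i$ of the nodes of $B_i\cap B_p$. These classes have integer weights, because the profiles at $p$ do. At the root there is one class, of weight $k$, and we take $B_p=\emptyset$. We refine the classes as follows.

(a) Take each $v\in B_i\setminus B_p$ in turn. Note that $\delta(v)\subseteq E_i$. In each class, consider the weight of the members with $\varphi(v)=*$. If it has fractional part $f>0$, relabel $v$ with an edge of $\delta(v)$ in such members of total weight $f$. Then split the classes by the coarse type of $v$.

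(b) If $i$ is an inner bag, take each $v\in B_i$ in turn. Let the *debt* $d_v(e)$ be the total weight in which $v$ has lost the label $e$ so far. Choose a child $j$ of $i$ minimizing $d_v(E_j)$. In each class where $v$ has coarse type *in*, consider the weight of the members with $\varphi(v)\in E_j$. If it has fractional part $f>0$, then some member of the class labels $v$ with an edge $e'$ below the other child, since the class has integer weight. Relabel $v$ with $e'$ in members of total weight $f$ having $\varphi(v)\in E_j$. Then split the classes by the type of $v$.

All classes keep integer weights, and at the end they correspond to the profiles at $i$. In one turn of (a) or (b), the classes concerned are distinguished by at most $t$ other nodes, with at most four values each. So the turn relabels a weight of at most $c$.

No profile at a previously processed bag changes. In (a), the node $v$ belongs to no such bag. In (b), the old and new labels both lie in $E_i$, so they give the same type at every bag outside the subtree at $i$. Hence, after the last bag, all profiles have integer weights.

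*Step 2. Bounding the loss.* We claim that $d_v(E_i)\le2c$ for every $v$ when the processing of $i$ begins. This holds at the root. If it holds at $i$, then the child chosen for $v$ in (b) has debt at most $c$ before that turn, and at most $2c$ after it. The debt of the other child does not change. Bags processed between $i$ and one of its children $j$ have edge sets disjoint from $E_j$, so they do not change $d_v(E_j)$. This proves the claim.

Applying the claim at the leaf of $e$ shows that $d_v(e)\le2c$ at the end. Also, each node loses the label $*$ in weight at most $c$, during its only turn in (a). An edge $e$ leaves $F(\varphi)$ only when one of its two ends loses the label $*$ or the label $e$. Therefore the final weight $y(e)$ of the members with $e\in F(\varphi)$ satisfies

$$y(e)\ge x(e)-6c .$$

*Step 3. Assembling $k$ star forests.* At each bag, form a list of $k$ profiles by repeating each profile according to its weight. The lists at a bag $i$ and at its parent $p$ give the same multiset of vectors of coarse types at $i$ on $B_i\cap B_p$. Moving away from the root, reorder the lists so that these vectors agree position by position.

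Fix a position $h$. Include the arc $(u,v)$ in $F_h$ when, in the $h$-th profile at the leaf of the edge $uv$, the node $u$ has type *in* and $v$ has type $*$. In position $h$, a node has type $*$ in all its bags or in none. It cannot have type *in* at two leaves, since it would then have both types *left* and *right* at their lowest common ancestor. So $F_h$ is an oriented star forest. The forests $F_1,\dots,F_k$ cover each edge $e$ exactly $y(e)$ times.

Finally, $G$ is $t$-degenerate, so it is a union of $t$ forests and hence of $2t$ star forests. Adding $6c$ copies of each of these covers what remains of $x$. Thus $st(G,x)\le k+12tc$. ∎

Baker's layering technique [5] now gives an asymptotic result for planar graphs.

**Corollary 1.** *If $G$ is planar and $k=\lceil st^*(G,x)\rceil\ge2$, then $st(G,x)\le k+O(k/\log k)$, with an absolute implied constant.*

*Proof.* Let $p\ge2$, and divide the nodes into layers by their distance from a fixed node. For $0\le i<p$, let $D_i$ consist of the edges between layers $j$ and $j+1$ with $j\equiv i\pmod p$. Each component of $G-D_i$ lies in $p$ consecutive layers. Contracting the earlier layers and deleting the later ones shows that it is a subgraph of a planar graph of radius at most $p$. Such a graph has treewidth at most $3p+1$ [16].

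Define $x_i(e)=\lceil x(e)/(p-1)\rceil$ for $e\notin D_i$, and $x_i(e)=0$ otherwise. Then $\sum_i x_i\ge x$. A planar graph is a union of three forests [13], so $st^*(G-D_i,x_i)\le k/(p-1)+6$. Theorem 3 gives

$$st(G,x)\le k+\frac{k}{p-1}+O(p^2\,2^{6p}).$$

It remains to take $p=\max\{2,\lfloor(\log_2k)/12\rfloor\}$. ∎

## 4 Characterization of the classes with bounded gap

We now construct planar graphs in which every nearly optimal decomposition yields a small set of binary vectors on which all parities are almost balanced. Such a set cannot exist.

The construction starts from a Boolean formula. Its *incidence graph* joins each clause to the variables occurring in it. We use two standard devices: planar crossovers built from exclusive-or gates [12], and Lichtenstein's cycles of implications [11]. The essential point is that the formula checks exponentially many parities, while each check depends on only polynomially many clauses.

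**Lemma 3.** *For every $m\ge2$ there is a set of clauses, over variables including $z_1,\dots,z_m$, with the following properties. It consists of ordinary clauses and of two one-literal test clauses $T_S^0,T_S^1$ for each non-empty $S\subseteq\{1,\dots,m\}$.*

1. *Each clause has at most three literals, on distinct variables. Each variable occurs exactly three times, and with both signs. The incidence graph is planar and has treewidth $O(m)$.*
2. *Every $z\in\{0,1\}^m$ extends to an assignment satisfying all ordinary clauses.*
3. *For each non-empty $S$ there is a set $\mathcal A_S$ of $O(m^3)$ ordinary clauses such that an assignment satisfying $\mathcal A_S$ satisfies $T^b_S$ if and only if $\bigoplus_{i\in S}z_i=b$.*

*Proof.* We first build a circuit, drawn upward without crossings. Each gate copies one predecessor or computes the NAND of two. The construction acts on a row of wires by three operations:

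- drop a wire;
- split a wire into two adjacent copies;
- replace adjacent wires $y,y'$ by $y\oplus y'$, computed as $\mathrm{NAND}(\mathrm{NAND}(y,g),\mathrm{NAND}(g,y'))$ with $g=\mathrm{NAND}(y,y')$.

Each operation can be drawn upward without crossings, and no input or gate acquires more than two successors. Adjacent wires can be swapped with a constant number of operations. Indeed, with $d=y\oplus y'$,

$$(y,y')\to(y,y,y',y')\to(y,d,y')\to(y,d,d,y')\to(y',y).$$

Begin with the row $(0,z_1,\dots,z_m)$, obtaining $0$ as $z_1\oplus z_1$. A *stage* receives a row $(y,z_i,\dots,z_m)$. It splits every wire and uses $O(m^2)$ swaps to place two copies of the row side by side. It turns these into

$$(y,z_{i+1},\dots,z_m)\qquad\text{and}\qquad(y\oplus z_i,z_{i+1},\dots,z_m),$$

and passes them to two further stages, drawn in disjoint vertical strips. After $m$ levels there is an output $y_S=\bigoplus_{i\in S}z_i$ for every $S$.

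Each output has $O(m^3)$ ancestors, since they lie in the initial part and in the $m$ stages of one branch. The circuit has treewidth $O(m)$. To see this, take one bag for each operation, containing the current row of its stage and the gates it creates, and join the bags along the binary tree of stages.

Next, give each input and gate a variable. For a gate $g$ copying $y$, take the clauses $(\neg g\vee y)$ and $(g\vee\neg y)$, drawn along the arc from $y$ to $g$. For $g=\mathrm{NAND}(y,y')$, take

$$(g\vee y),\qquad(g\vee y'),\qquad(\neg g\vee\neg y\vee\neg y').$$

Draw the first two on the arcs entering $g$. Draw the third between these arcs, with its edges running alongside them. These clauses are ordinary. Add the tests $T_S^1=(y_S)$ and $T_S^0=(\neg y_S)$ as pendant nodes. The incidence graph is planar, and each variable has at least two and at most a constant number of occurrences.

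Finally, replace each variable $y$ having $d$ occurrences by copies $y^1,\dots,y^d$, one for each occurrence, in the cyclic order of the drawing. Add the ordinary clauses $(\neg y^j\vee y^{j+1})$, with indices modulo $d$. These preserve planarity and force the copies to be equal. One copy of each input keeps the name $z_i$.

Each input or gate has been replaced by a bounded number of variables and clauses, adjacent only to those of the same or a neighboring input or gate. So the treewidth remains $O(m)$, and property 1 holds. Evaluating the circuit gives property 2. For property 3, let $\mathcal A_S$ consist of the gate clauses and implication clauses of $y_S$ and its ancestors. ∎

**Theorem 4.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $m$, and $k=2^{m-1}$, there are a planar graph $G$ of maximum degree three and treewidth $O(m)$ and a vector $x\in\mathbb Z_+^E$ such that*

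$$st^*(G,x)=k\qquad\text{and}\qquad st(G,x)\ge k+\gamma\,\frac{\sqrt k}{m^3}.$$

*Proof.* Take the clauses of Lemma 3. For each variable, create two *literal nodes* joined by a *variable edge*. For each clause, create a node adjacent to its literals. The resulting graph $G$ comes from the incidence graph by splitting each variable node, which has degree three, into two adjacent nodes. So $G$ is planar, has maximum degree three, and has treewidth $O(m)$.

For $z\in\{0,1\}^m$, fix an extension as in property 2. Let $F_z$ consist of all variable edges and, for each satisfied clause, one edge from that clause to a true literal. This is a star forest whose centers are the true literals. Put

$$x=\Big\lfloor\tfrac12\sum_z\chi^{F_z}\Big\rfloor ,$$

rounding each coordinate. Then $st^*(G,x)\le k$, with equality because $x=k$ on the variable edges. Moreover, $x(\delta(C))\ge k-2$ for each ordinary clause $C$. For each test clause, $x(\delta(C))=k/2$, since it is satisfied for half of the vectors $z$.

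Let $x$ be the sum of star forests $F_1,\dots,F_K$, where $K=k+c$. We may assume that $c\le k/2$, as otherwise there is nothing to prove. Define an assignment $\sigma_j$ by making a variable true exactly when $F_j$ joins its positive literal to a clause. Let $z^j$ be the values of $z_1,\dots,z_m$ under $\sigma_j$.

Suppose that $F_j$ contains an edge from a clause $C$ to a literal, together with the variable edge of that literal. The literal is then the center of a star, so both $C$ and the opposite literal have degree one in $F_j$. In particular, $\sigma_j$ satisfies $C$.

Each variable edge is missing from exactly $c$ forests. So at most $3c$ forests miss the variable edge of some literal of $C$, and they contain at most $9c$ edges at $C$ in total. Consequently, $C$ is satisfied by at least $x(\delta(C))-9c$ of the assignments. An ordinary clause therefore fails at most $10c+2$ times, and a test clause holds at least $k/2-9c$ times.

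By property 3, for each non-empty $S$, the parity $\bigoplus_{i\in S}z_i^j$ takes each of its two values at least $k/2-9c-|\mathcal A_S|(10c+2)$ times. Hence

$$D_S:=\sum_{j=1}^K(-1)^{\sum_{i\in S}z^j_i}\qquad\text{satisfies}\qquad|D_S|=O\big(m^3(c+1)\big).\tag{4}$$

We finish with the standard discrepancy argument for Hadamard matrices (see [4]). Let $f(z)$ be the number of indices $j$ with $z^j=z$. Since $f$ is integer-valued, $\sum_zf(z)^2\ge K$. Parseval's identity gives

$$\sum_{S\ne\emptyset}D_S^2=2^m\sum_zf(z)^2-K^2\ge 2kK-K^2=k^2-c^2\ge\tfrac34k^2 .$$

There are fewer than $2k$ terms, so some $|D_S|$ is at least $\sqrt k/2$. By (4), $c+1=\Omega(\sqrt k/m^3)$, which proves the theorem for large $m$. ∎

Combining the two bounds gives the characterization.

**Theorem 5.** *Let $\mathcal G$ be a class of graphs closed under topological minors. Then $\operatorname{gap}(G)$ is bounded on $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth. Moreover, as $t\to\infty$, the largest gap among graphs of treewidth at most $t$ is $2^{\Theta(t)}$. The same estimate holds among planar graphs of maximum degree three and treewidth at most $t$.*

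*Proof.* Bounded treewidth implies bounded gap by Theorem 3.

Suppose that $\mathcal G$ has unbounded treewidth. Graphs excluding a fixed planar minor have bounded treewidth [17], so every planar graph is a minor of a member of $\mathcal G$. A minor of maximum degree at most three is also a topological minor. Hence $\mathcal G$ contains all the graphs of Theorem 4, whose gaps tend to infinity.

For the estimate, Theorem 3 gives the upper bound. Theorem 4, with $m$ a sufficiently small constant multiple of $t$, gives the lower bound. ∎

## 5 Conclusions

The star forest polytope determines the star arboricity of a multigraph exactly when the underlying graph is a forest, and within one when it is a cactus. Among classes closed under topological minors, it does so within a constant precisely when the treewidth is bounded, and the worst-case constant is exponential in the treewidth.

Two quantitative questions remain open. We do not know whether the bound of one extends from cactus graphs to outerplanar or series-parallel graphs. For planar graphs, we have not determined the growth of the error between $\sqrt k/\log^3k$ and $k/\log k$.
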